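\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}

\title{Number variance for homogeneous determinantal processes: a short proof without hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a determinantal point process on a proper, geodesic, homogeneous metric measure space, given by a non-zero orthogonal projection whose kernel has an isometry-invariant modulus. Lazag's theorem states that, if the space is Gromov hyperbolic and the volume of large balls is comparable to an exponential of the radius, then the variance of the number of points in a ball is at least a constant times its expectation. We give a short proof that makes no use of hyperbolicity. The only growth property it needs is that adding a fixed length to any radius $R\geq 1$ at least doubles the volume. This property is also necessary.
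\end{abstract}

\maketitle

\section{Introduction}

A point process is determinantal when its correlation functions are the minors of one kernel. Every locally trace class orthogonal projection defines such a process, see \cite{Sos00}, \cite{HKPV09}. In Euclidean space, the translation invariant processes obtained from projections are hyperuniform: the number of points in a large ball has a variance of smaller order than its mean \cite{Sos00}.

The situation changes in negative curvature. Using spherical harmonic analysis, Bj\"orklund and Byl\'ehn \cite{BB} showed that, for invariant locally square-integrable random measures on real hyperbolic spaces, the variance is at least of the order of the volume along some unbounded sequence of radii. Byl\'ehn \cite{Byl} treated regular trees. For homogeneous determinantal processes, Lazag \cite[Theorem 1.1]{Laz} gave a bound at every radius, on Gromov hyperbolic geodesic spaces whose balls have exponential size. His argument expresses the variance through volumes of differences of balls, confines the intersection of two balls by means of thin triangles, and integrates the resulting volume estimate against the kernel.

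The proof below needs none of these steps. It uses the continuity of translations in $L^1$, the triangle inequality along one geodesic, and Fubini's theorem.

\subsection{Main result}

Let $(S,d)$ be a proper metric space, so that closed balls are compact, and let $\lambda$ be a Radon measure on $S$. Write $B_R(x)$ for the open ball of centre $x$ and radius $R$. Fix $o\in S$, and put $B_R=B_R(o)$ and $V(R)=\lambda(B_R)$.

\begin{ass}\label{ass:geo}
Any two points of $S$ are joined by a geodesic, that is, by an isometric image of an interval.
\end{ass}

\begin{ass}\label{ass:growth}
There is $L>0$ such that $V(R+L)\geq 2V(R)$ for all $R\geq 1$.
\end{ass}

Homogeneous spaces and processes are defined in Section \ref{sec:hom}, as in \cite{Laz}. In particular, the kernel is that of a non-zero orthogonal projection. It is not assumed to be continuous or radial.

\begin{thm}\label{thm:main}
Suppose that $(S,d,\lambda)$ is homogeneous and satisfies Assumptions \ref{ass:geo} and \ref{ass:growth}. For every homogeneous determinantal point process on $S$, there is $C>0$ such that
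\begin{equation}\label{eq:main}
\frac{\var(\Xi(B_R))}{\E[\Xi(B_R)]}\geq C\qquad\text{for all } R>0.
\end{equation}
\end{thm}

A value of $C$ is given in \eqref{eq:constant}. Theorem \ref{thm:main} contains \cite[Theorem 1.1]{Laz}. Indeed, Assumption \ref{ass:geo} is the length space hypothesis of that paper, and its growth hypothesis
\begin{equation}\label{eq:exp}
c^{-1}e^{\alpha R}\leq V(R)\leq c\,e^{\alpha R}\qquad (c,\alpha>0)
\end{equation}
implies Assumption \ref{ass:growth} with $L=\alpha^{-1}\log(2c^2)$. We need \eqref{eq:exp} only for $R\geq1$. This is how it should be read: imposed for all $R>0$ on a homogeneous space, it would give each point a mass at least $c^{-1}$, and hence each non-trivial geodesic segment an infinite mass.

\subsection{Scheme of the proof and organisation of the paper}

Section \ref{sec:dpp} recalls that the variance is the mass that $|K|^2$ carries across the boundary of the ball. In Section \ref{sec:hom} we check that nearby points distribute their mass in nearly the same way. So, of two nearby points on opposite sides of the boundary, at least one sends a definite amount across. Section \ref{sec:geometry} finds such pairs near every point of an annulus surrounding the ball, and Section \ref{sec:proof} integrates over this annulus. Two closing remarks treat the necessity of Assumption \ref{ass:growth} and the case of trees.

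The ingredients have precedents. The $L^1$ distance between an indicator function and its smoothing by $|K|^2$ is used in time-frequency analysis \cite{AGR}, where lower bounds of surface order for Euclidean balls are known \cite{DFN}, \cite{APR}. Comparing annuli by moving along geodesics is a device of Colding and Minicozzi \cite{CM} and Tessera \cite{Tes}. The compactness argument for isometries in Section \ref{sec:hom} goes back to van Dantzig and van der Waerden. Apart from the basic formulas of Section \ref{sec:dpp}, no result of the works cited is used in the proof.

\section{Determinantal point processes}\label{sec:dpp}

Let $K$ be a Hermitian Borel kernel on $S\times S$ that represents a non-zero, locally trace class orthogonal projection of $L^2(S,\lambda)$. The associated determinantal process $\P$ is the law of a random configuration $\Xi$ with correlation functions $\det(K(x_i,x_j))_{i,j=1}^n$ with respect to $\lambda$. We write $\Xi(\Lambda)$ for the number of points in a bounded Borel set $\Lambda$, and we set
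\[
k_x(y)=|K(x,y)|^2=k_y(x).
\]
The first two correlation functions are $K(x,x)$ and $K(x,x)K(y,y)-k_x(y)$. Since $K$ is a projection, $K(x,x)=\int_S k_x\,d\lambda$ for almost every $x$. This gives the classical formulas (see \cite{Sos00})
\begin{equation}\label{eq:moments}
\E[\Xi(\Lambda)]=\int_\Lambda\int_S k_x(y)\,d\lambda(y)\,d\lambda(x),
\qquad
\var(\Xi(\Lambda))=\int_\Lambda\int_{S\setminus\Lambda}k_x(y)\,d\lambda(y)\,d\lambda(x).
\end{equation}

\section{Homogeneous determinantal processes}\label{sec:hom}

\begin{defi}
The space $(S,d,\lambda)$ is \emph{homogeneous} if its isometry group $G$ is transitive and preserves $\lambda$. The process $\P$ is then \emph{homogeneous} if $|K(gx,gy)|=|K(x,y)|$ for all $g\in G$ and $x,y\in S$, that is, if $k_x=k_{gx}\circ g$.
\end{defi}

We assume both properties from now on. Every ball of radius $r>0$ has volume $V(r)<\infty$, and $V(r)>0$ because countably many such balls cover $S$. The number $\rho=\int_S k_x\,d\lambda$ does not depend on $x$. It is positive and finite, and \eqref{eq:moments} gives
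\begin{equation}\label{eq:mean}
\E[\Xi(B_R)]=\rho V(R).
\end{equation}
The next statement is the usual continuity of translations in $L^1$.

\begin{prop}\label{prop:cont}
There is $\varepsilon\in(0,1]$ such that $\|k_x-k_y\|_{1}\leq\rho/2$ whenever $d(x,y)<4\varepsilon$.
\end{prop}

\begin{proof}
By invariance we may take $y=o$. If no $\varepsilon$ works, there are points $x_n\to o$ with $\|k_{x_n}-k_o\|_1>\rho/2$. Choose $g_n\in G$ with $g_nx_n=o$. By the Arzel\`a--Ascoli theorem, applied to $g_n$ and $g_n^{-1}$, a subsequence of $(g_n)$ converges pointwise to some $g\in G$, and $go=o$. Along this subsequence, $f\circ g_n\to f\circ g$ in $L^1$ for every continuous compactly supported $f$, by dominated convergence. Since $G$ preserves $\lambda$, this extends by density to every $f\in L^1$. Hence $k_{x_n}=k_o\circ g_n\to k_o\circ g=k_o$ in $L^1$, a contradiction.
\end{proof}

\section{The geometry of $S$}\label{sec:geometry}

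For $R>0$, let $A_R=B_{R+1+L}\setminus B_{R+1}$. Assumption \ref{ass:growth} gives
\begin{equation}\label{eq:annulus}
\lambda(A_R)\geq V(R+1).
\end{equation}

\begin{prop}\label{prop:balls}
Let $0<r\leq\min(R,1)$ and $z\in A_R$. Then $B_{L+3}(z)$ contains two balls $D\subset B_R$ and $D'\subset S\setminus B_R$ of radius $r$, such that $d(x,y)<4r$ for all $x\in D$ and $y\in D'$.
\end{prop}

\begin{proof}
On a geodesic from $o$ to $z$, let $a$ and $b$ be the points at distances $R-r$ and $R+r$ from $o$. They are at distance $2r$ from each other, and at distance less than $L+2$ from $z$. By the triangle inequality, $D=B_r(a)$ and $D'=B_r(b)$ have the required properties.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $R>0$, take $\varepsilon$ from Proposition \ref{prop:cont}, and put $r=\min(R,\varepsilon)$. Let $w(x)$ be the mass that $x$ sends across the boundary of $B_R$:
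\[
w(x)=\int_{S\setminus B_R}k_x\,d\lambda\quad\text{if }x\in B_R,
\qquad
w(x)=\int_{B_R}k_x\,d\lambda\quad\text{if }x\notin B_R.
\]
By \eqref{eq:moments} and the symmetry of $k$, we have $\int_S w\,d\lambda=2\,\var(\Xi(B_R))$.

Let $z\in A_R$, and let $D$ and $D'$ be the balls of Proposition \ref{prop:balls}. For $x\in D$ and $y\in D'$, Proposition \ref{prop:cont} gives
\[
w(x)+w(y)=\rho-\int_{B_R}(k_x-k_y)\,d\lambda\geq\frac{\rho}{2}.
\]
The balls $D$ and $D'$ are disjoint and both have volume $V(r)$. Averaging over $x$ and $y$, we obtain
\[
\int_{B_{L+3}(z)}w\,d\lambda\geq\int_D w\,d\lambda+\int_{D'}w\,d\lambda\geq\frac{\rho}{2}\,V(r).
\]
Now integrate over $z$. Fubini's theorem and \eqref{eq:annulus} yield
\[
2V(L+3)\,\var(\Xi(B_R))=\int_S\Big(\int_{B_{L+3}(z)}w\,d\lambda\Big)d\lambda(z)\geq\frac{\rho}{2}\,V(r)\,V(R+1).
\]
Finally, $V(r)V(R+1)\geq V(\varepsilon)V(R)$, because $r=\min(R,\varepsilon)$ and $R+1\geq\max(R,\varepsilon)$. In view of \eqref{eq:mean}, inequality \eqref{eq:main} holds with
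\begin{equation}\label{eq:constant}
C=\frac{V(\varepsilon)}{4\,V(L+3)}>0.
\end{equation}
This proves the theorem. \qed

\begin{rem}[Assumption \ref{ass:growth} is necessary]
Suppose that a homogeneous determinantal process satisfies \eqref{eq:main}. Choose $\ell>0$ with $\int_{S\setminus B_\ell}k_o\,d\lambda\leq C\rho/2$. In the variance formula \eqref{eq:moments} for $\Lambda=B_R$, treat separately the points $y$ inside and outside $B_{R+\ell}$. This gives
\[
C\rho V(R)\leq\var(\Xi(B_R))\leq\rho\big(V(R+\ell)-V(R)\big)+\tfrac12C\rho V(R).
\]
Thus $V(R+\ell)\geq(1+C/2)V(R)$ for all $R>0$, and Assumption \ref{ass:growth} holds with $L$ a large multiple of $\ell$.
\end{rem}

\begin{rem}[Trees]
Radial processes on the vertices of a regular tree of degree at least $3$, with the counting measure, are among the examples mentioned in \cite{Laz}. A vertex set does not satisfy Assumption \ref{ass:geo}, and \eqref{eq:main} fails there for the identity kernel, whose variance is zero. For any other non-zero radial projection, \eqref{eq:main} can be checked directly. The kernel is not diagonal, so there is $m\geq1$ such that $|K(x,y)|^2=\kappa>0$ whenever $d(x,y)=m$. The outermost sphere of $B_R$ contains at least half of the vertices of $B_R$, and each of its vertices is at distance $m$ from some vertex outside $B_R$. By \eqref{eq:moments}, inequality \eqref{eq:main} holds with $C=\kappa/(2\rho)$.
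\end{rem}

\end{document}
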